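# Block diagonal preconditioners with size-independent GMRES step counts for all nonsingular block systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider nonsingular real or complex matrices partitioned into $n$-by-$n$ blocks with square diagonal blocks. We show that, for every such matrix and every tolerance, there is a block diagonal preconditioner with which GMRES in exact arithmetic meets the tolerance for all right-hand sides within $O(n^{22})$ steps. The preconditioner depends on the tolerance, but the bound is independent of the tolerance, the entries and the block sizes. We assume no symmetry, no sparsity, and no invertibility of any block or Schur complement. For block tridiagonal systems, $3n-2$ steps suffice and $n$ can be necessary. For the arrowhead systems of domain decomposition, seven steps suffice. We also obtain exact termination in three steps for every nonsingular $2$-by-$2$ block matrix, and in $n$ steps whenever the nested Schur complements are invertible. These are existence results: the preconditioners use exact inverses and can be badly scaled.

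**Keywords** Schur complement; block diagonal preconditioners; block tridiagonal systems; minimal polynomial; GMRES.

## 1. Introduction

Mixed finite element methods, constrained optimization and domain decomposition produce linear systems with a block matrix
$$
A=(A_{ij})_{i,j=1}^n,\qquad A_{ij}\in\mathbb F^{m_i\times m_j},\qquad \mathbb F=\mathbb R\ \text{or}\ \mathbb C. \tag{1.1}
$$
Twofold and $n$-tuple saddle point problems are *block tridiagonal*: $A_{ij}=0$ for $|i-j|>1$. Domain decomposition gives the *arrowhead* form: $A_{ij}=0$ for distinct $i,j<n$. Preconditioners for such systems are usually modelled on an ideal one, for which the number of Krylov steps is independent of the sizes $m_i$.

For $n=2$, with $A_{11}$ invertible and $A_{22}=0$, an ideal block diagonal preconditioner was given by Murphy, Golub and Wathen [14]; see also [11]. Cai, Ju and Li [7] studied nonsymmetric block tridiagonal systems with invertible nested Schur complements. Their block triangular preconditioner gives a polynomial equation of degree $n$. Their positively stable block diagonal preconditioner gives one of degree $n(n+1)/2$, provided that $A_{ii}=0$ for $i\ge2$ and the preconditioned matrix is diagonalizable.

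When the diagonal blocks do not vanish, block diagonal Schur complement preconditioning need not converge in a bounded number of steps, even for $n=2$ [18]. For symmetric saddle point systems there are eigenvalue bounds [3, 4, 5, 17], and there is a preconditioner with two eigenvalues which is not block diagonal [15]. This leaves a basic question: which block systems have an ideal block diagonal preconditioner at all?

Call a matrix $P$ *admissible* if it is nonsingular and block diagonal over $\mathbb F$. Call $q\in\mathbb F[z]$ a *residual polynomial* if $q(0)=1$, and put
$$
\mathcal E(P,q)=q(P^{-1}A)A^{-1}=A^{-1}q(AP^{-1}). \tag{1.2}
$$
If $\deg q\le d$, right preconditioned GMRES satisfies $\|r_d\|\le\|A\mathcal E(P,q)\|\,\|r_0\|$ for the true Euclidean residuals. Define
$$
\begin{aligned}
\mu(A)&=\min\{d:\ \mathcal E(P,q)=0\text{ for some }P,q\},\\
\bar\mu(A)&=\min\{d:\ \textstyle\inf_{P,q}\|\mathcal E(P,q)\|=0\},
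\end{aligned}
$$
where $P$ is admissible and $q$ is a residual polynomial of degree at most $d$. Thus $\mu(A)$ steps suffice for exact termination, and $\bar\mu(A)\le\mu(A)$ steps suffice for any prescribed tolerance. In both cases one preconditioner serves all right-hand sides.

Our main result, Theorem 5.1, bounds $\bar\mu(A)$ by a polynomial in $n$ for **every** nonsingular $A$. Additional structure gives much smaller bounds.

| Nonsingular matrix $A$ | Bound | Theorem |
|---|---|---|
| arbitrary | $\bar\mu(A)=O(n^{22})$ | 5.1 |
| block tridiagonal | $\bar\mu(A)\le3n-2$, sharp in order | 3.4 |
| arrowhead | $\bar\mu(A)\le7$ | 3.4 |
| $n=2$ | $\mu(A)\le3$, sharp | 2.2 |
| invertible nested Schur complements | $\mu(A)\le n$, sharp | 2.1, 3.4 |

To our knowledge, no bound independent of the block sizes was known under nonsingularity alone.

Several ideas are borrowed. Separating the scales of the diagonal entries goes back to Fisher and Fuller [9] and Ballantine [1], and prescribing a spectrum by a diagonal multiplier to Friedland [10]. Those results concern scalar blocks and do not bound the degree independently of the dimension. Lemma 4.2 builds on arguments for joint higher rank numerical ranges [12, 13] and on Bárány's nearest point argument [2]. Section 5 uses the absorbing method of combinatorics [16] and the idea, from decentralized control [8], of passing information through the system itself.

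Section 2 treats exact termination, and Section 3 treats block tridiagonal and arrowhead systems. Section 4 develops low rank updates, which are used in Section 5 to prove the main theorem. Section 6 contains concluding remarks.

## 2. Block diagonal preconditioners with exact termination

We write $A\sim GAH$ when $G$ and $H$ are admissible. Replacing $(A,P)$ by $(GAH,GPH)$ replaces $\mathcal E$ by $H^{-1}\mathcal EG^{-1}$, so $\mu$ and $\bar\mu$ are invariant. We allow empty blocks, and we reorder unknowns for display while keeping their block labels. A matrix admissible for a finer partition is admissible for the original one.

The nested Schur complement $S_j$ is the Schur complement of the leading $j-1$ blocks in the leading $j$ blocks, with $S_1=A_{11}$.

**Theorem 2.1.** *Assume that $S_1,\dots,S_n$ are invertible. There is $\epsilon\in(0,1)$ such that, for all nonzero $\lambda_j\in\mathbb F$ with $|\lambda_{j+1}/\lambda_j|<\epsilon$, some admissible $P$ satisfies*
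$$
\prod_{j=1}^n(P^{-1}A-\lambda_jI)=0. \tag{2.1}
$$
*In particular, $P$ can be chosen positively stable. If $\mathbb F=\mathbb C$, then (2.1) is solvable for all $(\lambda_1,\dots,\lambda_n)$ outside a proper algebraic subset of $\mathbb C^n$.*

*Proof.* Put $\tau_j=\lambda_{j+1}/\lambda_j$ and seek $P=\operatorname{diag}(Z_i/\lambda_i)$. Multiply each block row $i>j$ of $A-\lambda_jP$ by $\lambda_i/\lambda_j$. The resulting matrix is polynomial in $(Z,\tau)$. At $\tau=0$, its rows $i<j$ are those of $A$, and its rows $i>j$ contain only the diagonal block $-Z_i$.

Its Schur complement $\Phi_j(Z,\tau)$ onto block $j$ is therefore analytic near $Z=S$, $\tau=0$, and $\Phi_j(Z,0)=S_j-Z_j$. The implicit function theorem gives $Z_j=S_j+O(|\tau|)$ with $\Phi_1=\dots=\Phi_n=0$. Then $\dim\ker(A-\lambda_jP)=m_j$ for every $j$. The $\lambda_j$ are distinct, so (2.1) follows.

Over $\mathbb C$, the tuples for which (2.1) is solvable form a constructible set, by Chevalley's theorem. This set has an interior point, so it contains a nonempty Zariski open set. ∎

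For two blocks, the assumption on the Schur complements can be removed.

**Theorem 2.2.** *Let $A$ be nonsingular and $n=2$. For all small $b>0$ there is an admissible $P$ such that $T=P^{-1}A$ satisfies*
$$
(T-I)(T+I)(T-bI)=0. \tag{2.2}
$$
*Degree two is not always attainable.*

*Proof.* Let $J=\operatorname{diag}(I,-I)$, $J'=A^{-1}JA$ and $\Theta=J'J$. Let $V''$ be the generalized eigenspace of $\Theta$ at $-1$, and let $V'$ be the complementary spectral subspace. Both involutions conjugate $\Theta$ to $\Theta^{-1}$, so they preserve $V'$ and $V''$. Hence $J$ also preserves $AV'$ and $AV''$.

The block diagonal and off-diagonal parts of $A$ are $\frac12A(I+\Theta)$ and $\frac12A(I-\Theta)$. The first maps $V'$ bijectively onto $AV'$, and the second maps $V''$ bijectively onto $AV''$. Consequently $A\sim A'\oplus A''$, where $A'$ has invertible diagonal blocks and
$$
A''=\begin{bmatrix}E&I\\I&F\end{bmatrix},\qquad 
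\mathcal N=\begin{bmatrix}0&F\\E&0\end{bmatrix}\ \text{is nilpotent}.
$$
Theorem 2.1 treats $A'$ with eigenvalues $1,b$.

For $A''$, regard $E$ and $F$ as maps $V_1\to V_2$ and $V_2\to V_1$. Given an isomorphism $Z:V_1\to V_2$, put $e=Z^{-1}E$, $f=FZ$ and $P=\operatorname{diag}(E-Z,F-Z^{-1})$. If $e-I$ and $f-I$ are invertible, then
$$
T-I=\left(P^{-1}\begin{bmatrix}Z\\I\end{bmatrix}\right)\begin{bmatrix}I&Z^{-1}\end{bmatrix}.
$$
The product of these two factors in the reverse order is $H=(e-I)^{-1}+(f-I)^{-1}$. It thus suffices to achieve $(H+2I)(H-(b-1)I)=0$.

Choose Jordan chains of $\mathcal N$ whose vectors lie alternately in $V_1$ and $V_2$. Let $K_i\subset V_i$ be spanned by the last vectors of the odd chains ending in $V_i$. Since $\dim V_1=\dim V_2$, we have $\dim K_1=\dim K_2$. Modulo $K_1\oplus K_2$ all chains are even, so on each of them $E$ or $F$ is bijective.

Let $s(x)$ be the power series determined by
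$$
(s-1)^{-1}+(x/s-1)^{-1}=b-1,\qquad s(0)=1+1/b.
$$
On each chain of the quotient take $Z=E\,s(FE)^{-1}$ if $E$ is bijective, and $Z=F^{-1}s(FE)$ otherwise. In both cases $H=(b-1)I$ there. Lift $Z$ to an isomorphism with $ZK_1=K_2$. Then $e$ and $f$ vanish on $K_1$, so $e-I$ and $f-I$ are invertible and $H=-2I$ on $K_1$. This proves (2.2).

Finally, take $A=A''$ with $E=\operatorname{diag}(1,0)$ and $F=0$. The $(2,1)$ block of an equation $T^2=\alpha T+\beta I$ would give $T_{11}=\alpha I$. This is impossible, because $T_{11}$ has order two and rank one. ∎

**Remark 1.** Positive stability cannot be required in general. If all $A_{ii}$ vanish, then $P^{-1}A$ has trace zero for every admissible $P$.

## 3. Preconditioners for block tridiagonal and arrowhead systems

We build preconditioners in stages, so we need singular block diagonal matrices $P$. After an equivalence and a reordering,
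$$
P=\begin{bmatrix}0&0\\0&I\end{bmatrix},\qquad A=\begin{bmatrix}K&B\\C&F\end{bmatrix}. \tag{3.1}
$$
We call $K$, with the inherited partition, the *remainder*. It represents the form $v^TAu$ on $\ker P^T\times\ker P$.

The zeros of $\det(A-zP)$ are the *eigenvalues* of the pair $(A,P)$. There are at most $\operatorname{rank}P$ of them, with equality exactly when $K$ is nonsingular. In that case we call $P$ *regular*, and
$$
R(z):=(A-zP)^{-1}=\operatorname{diag}(K^{-1},0)+O(1/z)\qquad(z\to\infty). \tag{3.2}
$$
For regular $P$ define
$$
\mathcal E(P,q)=-\frac1{2\pi i}\oint q(z)R(z)\,\frac{dz}{z}, \tag{3.3}
$$
where the contour bounds an annulus centered at $0$ which contains all eigenvalues. For admissible $P$ this agrees with (1.2), by Cauchy's formula.

If $P_\epsilon\to P$, the eigenvalues of $(A,P_\epsilon)$ either approach those of $(A,P)$ or tend to infinity. We call the latter *new*.

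**Lemma 3.1.** *Let $P$ be regular with remainder $K$, and let $q$ be a residual polynomial of degree at most $d$.*

*(a) Suppose that $P_\epsilon\to P$ are regular and that the poles of $(A-zP_\epsilon)^{-1}$ at the new eigenvalues have total order at most $k$. Then $\mathcal E(P_\epsilon,q_\epsilon)\to\mathcal E(P,q)$ for some residual polynomials of degree at most $d+k$.*

*(b) There are admissible $P_\epsilon$ and residual polynomials $q_\epsilon$ of degree at most $d+(d+1)\mu(K)$ with $\mathcal E(P_\epsilon,q_\epsilon)\to\mathcal E(P,q)$.*

*Proof.* (a) Multiply $q$ by $\prod(1-z/z_j)$, taken over the new poles with their orders. This factor has coefficients in $\mathbb F$, removes those poles, and tends to $1$ on the old contour.

(b) Use (3.1). Choose an admissible $P_1$ for $K$ and a residual polynomial $g$ of degree $\mu(K)$ with $g(P_1^{-1}K)=0$. Put
$$
P_\epsilon=\operatorname{diag}(\epsilon P_1,I),\qquad q_\epsilon(z)=g(\epsilon z)^{d+1}q(z).
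$$
The integral over the old contour tends to $\mathcal E(P,q)$.

Let $\zeta=\epsilon z$ range over a fixed annulus containing the spectrum of $P_1^{-1}K$. The Schur complement of $A-zP_\epsilon$ onto the first group is
$$
K-\zeta P_1-B(F-zI)^{-1}C=K-\zeta P_1+O(\epsilon).
$$
By Rouché's theorem, this annulus accounts for all new eigenvalues.

Expand the inverse of this Schur complement in a Neumann series. A term of order at most $d$ contains at most $d+1$ factors $(K-\zeta P_1)^{-1}$. The product $g(\zeta)(K-\zeta P_1)^{-1}$ is a polynomial, and all other factors in the block inverse are analytic and bounded in the annulus. These terms therefore contribute nothing to (3.3). The rest of the series is $O(\epsilon^{d+1})$ on the boundary, while $q(\zeta/\epsilon)=O(\epsilon^{-d})$. Its contribution tends to zero. ∎

**Lemma 3.2.** *Let $A=\begin{bmatrix}K&B\\C&F\end{bmatrix}$ and $K$ be nonsingular, and let $S=F-CK^{-1}B$. If $P_2$ is regular for $S$, then $\operatorname{diag}(0,P_2)$ is regular for $A$, and*
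$$
\mathcal E_A(\operatorname{diag}(0,P_2),q)=\begin{bmatrix}-K^{-1}B\\I\end{bmatrix}\mathcal E_S(P_2,q)\begin{bmatrix}-CK^{-1}&I\end{bmatrix}. \tag{3.4}
$$
*If $K$ is a single block, then $\bar\mu(A)\le\bar\mu(S)+1$. If $K$ is block diagonal, then $\bar\mu(A)\le2\bar\mu(S)+1$.*

*Proof.* The first assertions follow from the block determinant and inverse formulas, since a constant term of $R(z)$ contributes nothing to (3.3).

Now let $P_2$ be admissible. If $K$ is a single block of order $m$, put
$$
P_\rho=\operatorname{diag}\big(\rho^{-1}[K-B(F-\rho P_2)^{-1}C],\,P_2\big),\qquad\rho\to\infty.
$$
Then $A-\rho P_\rho$ has nullity $m$. So $\rho$ is the only new eigenvalue and is a simple pole, and Lemma 3.1(a) applies with $k=1$. If $K$ is block diagonal, then $\mu(K)\le1$ and Lemma 3.1(b) applies. ∎

The next lemma removes a zero pivot.

**Lemma 3.3.** *Let $S$ be nonsingular and*
$$
A=\begin{bmatrix}0&I&0\\I&a&b\\0&c&S\end{bmatrix}.
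$$
*Then $\bar\mu(A)\le\bar\mu(S)+4$. If each of the first two groups of unknowns lies within a single block, then $\bar\mu(A)\le\bar\mu(S)+2$.*

*Proof.* Fix an admissible $P_2$ and a residual polynomial $q_2$ of degree at most $\bar\mu(S)$ for which $\mathcal E_2=\mathcal E_S(P_2,q_2)$ is small. For $\rho>0$ and a nonsingular matrix $X$, put
$$
R_2=(S-zP_2)^{-1},\quad \Sigma=a-bR_2c,\quad w=1-z^2/\rho^2,
$$
$$
P=\operatorname{diag}\big(\eta X^{-1},\ X/(\eta\rho^2),\ P_2\big).
$$
The Schur complement of $A-zP$ onto the middle group is $wX/(z\eta)+\Sigma$. As $\eta\to0$, the eigenvalues approach $\pm\rho$ and those of $T_2=P_2^{-1}S$. On a fixed contour around them, the block inverse formula gives
$$
R(z)=\begin{bmatrix}
\dfrac{zX}{\eta\rho^2w}-\dfrac{\Sigma}{w^2}&\dfrac Iw&-\dfrac{bR_2}{w}\\[2mm]
I/w&0&0\\
-R_2c/w&0&R_2
\end{bmatrix}+O(\eta).
$$
Choose $\rho$ so large that $\|w(T_2)\|\le2$ and $\sigma=\frac12(q_2(\rho)+q_2(-\rho))\ne0$. The latter is possible because $q_2(0)=1$.

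For the first assertion take $X=I$ and $q=w^2q_2$. The term of order $1/\eta$ integrates to zero, and every block of $\lim_{\eta\to0}\mathcal E(P,q)$ is $O(\|\mathcal E_2\|)$, with a constant depending only on $A$.

For the second assertion, any nonsingular $X$ is allowed. Take $q=(w+\eta z)q_2$. Again the term of order $1/\eta$ integrates to zero. All blocks of the limit are $O(\|\mathcal E_2\|)$ except the $(1,1)$ block, which equals
$$
\sigma X+\frac1{2\pi i}\oint\frac{q_2\Sigma}{w}\,\frac{dz}{z}.
$$
The second term has entries in $\mathbb F$ and does not depend on $X$. Nonsingular matrices are dense, so $X$ can make this block arbitrarily small. ∎

**Theorem 3.4.** *Let $A$ be nonsingular.*

*(a) If $A$ is block tridiagonal, then $\bar\mu(A)\le3n-2$. If also $(A^{-1})_{n1}\ne0$, then $\bar\mu(A)\ge n$.*

*(b) If $A$ has arrowhead form, then $\bar\mu(A)\le7$.*

*Proof.* (a) Normalize $A_{11}=\operatorname{diag}(0_r,I)$. The first $r$ rows of $A$ are independent and supported in block column $2$. Likewise, the first $r$ columns are independent and supported in block row $2$. An equivalence in block $2$ therefore brings $A$ to the form of Lemma 3.3, where $S$ is block tridiagonal with first diagonal block $I$.

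Lemma 3.3 costs two degrees, and eliminating this identity block by Lemma 3.2 costs one. What remains is block tridiagonal with $n-1$ blocks. A single block costs one degree, so induction gives $3n-2$.

For the lower bound write $q(z)=1-zp(z)$, so that $\mathcal E=A^{-1}-p(P^{-1}A)P^{-1}$. If $\deg q\le n-1$, the second term has zero $(n,1)$ block.

(b) Normalize $A_{11},\dots,A_{n-1,n-1}$ in the same way and collect their zero parts in one group. An equivalence in block $n$ gives the form of Lemma 3.3, where $S$ has arrowhead form with leading part $I$. Lemma 3.2 gives $\bar\mu(S)\le3$, and hence $\bar\mu(A)\le7$. ∎

**Remark 2.** Every nonsingular scalar tridiagonal matrix with nonzero subdiagonal entries satisfies $(A^{-1})_{n1}\ne0$. So the degree in Theorem 2.1 is optimal. In [7] the domain decomposition form is favored on the basis of particular preconditioners. Theorem 3.4 shows that its advantage persists when all block diagonal preconditioners are allowed.

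## 4. Low rank updates for general $n$-tuple systems

In a general pattern there may be no pivot of the kinds used above, and repeated use of Lemma 3.1(b) multiplies degrees. In this section we show that the remainder can be shrunk at an additive cost.

Let $\mathcal G_\theta(A)$ be the directed graph with an arc $j\to i$ whenever $\operatorname{rank}A_{ij}\ge\theta$. We call $\operatorname{rank}A_{ij}$ the rank of this arc. Cycles have no repeated vertices, and loops are cycles.

**Lemma 4.1.**

*(a) If $A$ is nonsingular, there are at most $n^2$ cycles $\gamma$ and positive integers $x_\gamma$ such that $\gamma\subset\mathcal G_{x_\gamma}(A)$ and $\sum_{\gamma\ni j}x_\gamma=m_j$ for all $j$.*

*(b) Let $e_1,e_2,\dots$ be a finite list of arcs, possibly with repetitions, in which $e_t$ has rank greater than $2(t-1)$. There are vectors $u_t$ in the tail block and $v_t$ in the head block of $e_t$ with $v_s^TAu_t=\delta_{st}$.*

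*(c) If $X,Y\subset\mathbb F^w$ are subspaces and $\dim X+\operatorname{codim}Y\le t\le w$, then $\mathbb F^w=U\oplus U'$ with $X\subset U$, $U'\subset Y$ and $\dim U=t$.*

*Proof.* (a) By Laplace expansion, the rows of $A$ split into sets $I_j$ of size $m_j$ such that rows $I_j$ of block column $j$ form a nonsingular matrix. Let $x_{ij}$ count the members of $I_j$ in block row $i$. Then $x_{ij}\le\operatorname{rank}A_{ij}$ and $\sum_ix_{ij}=\sum_ix_{ji}=m_j$. Decompose this circulation into cycles, exhausting at least one arc each time.

(b) Choose the pairs in order. The earlier pairs impose $t-1$ linear conditions on each of $u_t$ and $v_t$. These lower the rank of the block by at most $2(t-1)$.

(c) Take $U'$ of dimension $w-t$ inside a complement of $X\cap Y$ in $Y$, and extend $X$ to a complement of $U'$. ∎

An update along a cycle of length $k$ creates $k$ clusters of new eigenvalues. The following lemma lets us collapse all of them to points at once.

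**Lemma 4.2.** *Let $W$ be the permutation matrix of a $k$-cycle. There is $\delta_k>0$ with the following property. Let $p\ge16k^6s$, and let $E(\zeta)\in\mathbb C^{kp\times kp}$ be continuous for $|\zeta|\ge\frac12$, with $\|E(\zeta)-W\otimes I_p\|\le\delta_k$. Then there are $Y\in\mathbb F^{p\times s}$ with $Y^*Y=I$ and distinct $\zeta_1,\dots,\zeta_k$ with $|\zeta_j|\ge\frac12$ such that each matrix*
$$
I-\zeta_j(I_k\otimes Y)^*E(\zeta_j)(I_k\otimes Y)
$$
*has nullity at least $s$.*

*Proof.* Take small disjoint closed discs $D_j$ around the $k$th roots of unity. Choose $\delta_k$ so that, whenever $\|c-W\|\le\delta_k$, the polynomial $\det(I-\zeta c)$ has exactly one zero $g_j(c)$ in each $D_j$. These zeros are continuous in $c$.

Put $l=k^3$ and $h=(4l+1)s$. For $\boldsymbol\zeta\in\prod D_j$ and a unit vector $y\in\mathbb F^p$, define
$$
f(\boldsymbol\zeta,y)=\big((I_k\otimes y)^*E(\zeta_j)(I_k\otimes y)\big)_{j=1}^k\in\mathbb C^l\cong\mathbb R^{2l},
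$$
$$
\mathcal D(\boldsymbol\zeta)=\bigcap_{\operatorname{codim}\mathcal Y\le h}\operatorname{conv}\{f(\boldsymbol\zeta,y):y\in\mathcal Y,\ \|y\|=1\}.
$$
Any $2l+1$ of the subspaces $\mathcal Y$ share a unit vector, because $(2l+1)h\le15l^2s<p$. By Helly's theorem, the compact convex set $\mathcal D(\boldsymbol\zeta)$ is nonempty. Each set in the intersection has closed graph in $\boldsymbol\zeta$, so $\mathcal D$ does too.

Apply Kakutani's fixed point theorem to
$$
(\boldsymbol\zeta,\mathbf c)\longmapsto\{(g_j(c_j))_{j}\}\times\mathcal D(\boldsymbol\zeta)
$$
on the product of the discs $D_j$ and the balls $\|c_j-W\|\le\delta_k$. We obtain $\mathbf c\in\mathcal D(\boldsymbol\zeta)$ with $\det(I-\zeta_jc_j)=0$ for all $j$. Fix this $\boldsymbol\zeta$ and write $f(y)$.

Call $y'$ *uncoupled* from $y$ if $y^*y'=0$ and $y^*Hy'=y'^*Hy=0$ for all $l$ blocks $H$ of order $p$ in the matrices $E(\zeta_j)$. These are at most $4l+1$ linear conditions on $y'$ over $\mathbb F$. For $a=1,\dots,s$, let $y_a$ minimize the Euclidean distance $\|f(y)-\mathbf c\|$ among unit vectors uncoupled from $y_1,\dots,y_{a-1}$.

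We claim that $f(y_a)=\mathbf c$. The vectors uncoupled from $y_1,\dots,y_a$ form a subspace of codimension at most $h$. Since $\mathbf c\in\mathcal D(\boldsymbol\zeta)$, it contains a unit vector $y'$ with
$$
\langle f(y')-f(y_a),\,\mathbf c-f(y_a)\rangle\ge\|\mathbf c-f(y_a)\|^2 .
$$
The unit vector $\sqrt{1-t}\,y_a+\sqrt t\,y'$ has value $(1-t)f(y_a)+tf(y')$. If $f(y_a)\ne\mathbf c$, this is closer to $\mathbf c$ for small $t>0$, a contradiction.

With $Y=[y_1,\dots,y_s]$, the matrices in the statement equal $(I-\zeta_jc_j)\otimes I_s$. ∎

A *column test* for block $j$ is a matrix $Z$ with $m_j$ columns. Its *value* at $P=\operatorname{diag}(P_i)$ is the rank of $Z$ restricted to $\ker P_j$. A *row test* is defined in the same way with $\ker P_j^T$.

**Proposition 4.3.** *Let $A$ be nonsingular, let $Z_1,\dots,Z_h$ be tests, and let $0<\eta\le\frac12$ and $\delta>0$. There are a regular $P$ and a residual polynomial $q$ such that each $Z_a$ has value at most $\eta\operatorname{rank}Z_a$, and*
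$$
\|\mathcal E(P,q)\|<\delta,\qquad \deg q=O\big(hn^{10}\log(1/\eta)\big),
$$
*with an absolute implied constant.*

*Proof.* Start from $P=0$ and $q=1$, for which $\mathcal E=0$. Put $\bar n=n+1$. We describe a step which multiplies the value $r\ge1$ of a chosen test by at most $1-1/(64\bar n^9)$. The step increases no other value, raises the degree by at most $\bar n$, and changes $\mathcal E$ arbitrarily little. At most $\lceil64\bar n^9\log(1/\eta)\rceil$ steps per test then prove the proposition.

Use the coordinates (3.1). In the relevant block of $K$, choose the basis so that the test vanishes on all but the first $r$ basis vectors. Split off these $r$ indices as a *target* block. Now $K$ has at most $\bar n$ blocks.

*Case 1: $r\ge32\bar n^9$.* Put $s=\lfloor r/(32\bar n^9)\rfloor$ and $p=16\bar n^6s$. Lemma 4.1(a), applied to $K^{-1}$, gives a cycle of length $k\le\bar n$ through the target whose arcs have rank at least $r/\bar n^2\ge2kp$. Apply Lemma 4.1(b) to $p$ copies of this cycle. We obtain block diagonal matrices $u,v$, with $p$ columns for each vertex of the cycle, such that $v^TK^{-1}u=W\otimes I_p$. Extend them by zero outside the remainder.

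By (3.2), $E(\zeta)=v^TR(\zeta/\epsilon)u$ satisfies the hypotheses of Lemma 4.2 for small $\epsilon>0$. With the resulting $Y$, put
$$
P_\epsilon=P+\epsilon\,u(I_k\otimes YY^*)v^T .
$$
This matrix is block diagonal for the refined partition and has rank $\operatorname{rank}P+ks$. It tends to $P$, because $\|Y\|=1$. Wherever $R(z)$ exists, the nullity of $A-zP_\epsilon$ equals that of
$$
I-\epsilon z\,(I_k\otimes Y)^*v^TR(z)u\,(I_k\otimes Y).
$$
Each of the $k$ points $\zeta_j/\epsilon$ is therefore an eigenvalue of geometric multiplicity at least $s$. There can be at most $ks$ new eigenvalues. Hence $P_\epsilon$ is regular and has exactly $k$ new poles, all simple. Lemma 3.1(a) applies.

*Case 2: $r<32\bar n^9$.* Put $s=1$ and take a shortest cycle of $\mathcal G_1(K^{-1})$ through the target, of length $k$. Choose $u,v$ with one column per vertex so that $v^TK^{-1}u$ has entry $1$ on each arc of the cycle.

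Every nonzero term of $\det(v^TK^{-1}u)$ contains a cycle through the target. By minimality this cycle has length $k$, and since there are no shortcuts it is the chosen one. So the determinant is nonzero. For $P_\epsilon=P+\epsilon uv^T$, the polynomial
$$
\det(A-zP_\epsilon)=\det(A-zP)\det(I-\epsilon z\,v^TR(z)u)
$$
has degree $\operatorname{rank}P+k$. Thus $P_\epsilon$ is regular with $k$ new eigenvalues, and Lemma 3.1(a) applies again.

In both cases the left and right kernels of $P$ shrink, and their parts in the target block lose $s\ge r/(64\bar n^9)$ dimensions. This gives the required step. ∎

## 5. Block diagonal preconditioners for general $n$-tuple systems

**Theorem 5.1.** *There is an absolute constant $c_0$ such that every nonsingular matrix (1.1) satisfies*
$$
\bar\mu(A)\le c_0\,n^{22}.
$$
*Thus, for every $\delta>0$, there is a block diagonal preconditioner over $\mathbb F$ with which right preconditioned GMRES reduces every initial residual by the factor $\delta$ within $c_0n^{22}$ steps in exact arithmetic.*

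Using Proposition 4.3 to exhaust the remainder would cost a factor $\log\sum m_i$. To avoid it, we reserve a permutation submatrix of $A$ and shrink the rest only until it is small compared with this reserve. The reserve can then carry information between blocks, so that a block diagonal matrix imitates a full one.

**Proposition 5.2.** *Let $n\ge2$ and $\kappa=90n^{23}$. Let $K=K_0\oplus\Gamma_0$, where both summands have $n$-by-$n$ block form, $K_0$ is nonsingular and $\Gamma_0$ is a permutation matrix. Suppose that $(\Gamma_0)_{ij}$ contains at least $\kappa\theta$ ones whenever $\theta\ge1$ and $j\to i$ lies on a cycle of $\mathcal G_\theta(K_0)$. Then $\mu(K)\le10n^8$.*

*Proof.* Write $\mathcal G_\theta=\mathcal G_\theta(K_0)$. We use two standard facts about a strongly connected graph with at most $n$ vertices and period $p$ [6, Chapter 3]. Its vertices have phases in $\mathbb Z/p$ such that each arc raises the phase by one. By Wielandt's bound, any two vertices of equal phase are joined by walks of every length at least $n^2$ which is divisible by $p$.

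*Step 1: channels.* Apply Lemma 4.1(a) to $K_0$. For each cycle $\gamma$ and each of its arcs, form a *channel* $g$. It has size $x_g=x_\gamma$, length $k_g=|\gamma|$, and the tail $j_g$ and head $i_g$ of that arc. There are $\nu\le n^3$ channels.

Give each channel $x_g$ columns of block $j_g$ and $x_g$ rows of block $i_g$, using every row and column once. This rewrites $K_0$ as a nonsingular matrix $M=(M_{g'g})$ with square diagonal blocks.

Define the *level* $\theta(\mathcal C)$ of a set $\mathcal C$ of channels as follows. A singleton $\{g\}$ has level $x_g$. Otherwise the level is the largest integer $\theta\ge0$ for which $\mathcal C$ is strongly connected by the arcs $g\to g'$ with $\operatorname{rank}M_{g'g}\ge\theta$. We claim:

> (5.1) If $\theta=\theta(\mathcal C)\ge1$, the cycles of all channels in $\mathcal C$ lie in one strong component of $\mathcal G_\theta$, and their tails have equal phase.

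Indeed, every channel in $\mathcal C$ has size at least $\theta$, so its cycle lies in $\mathcal G_\theta$. An arc $g\to g'$ gives an arc $j_g\to i_{g'}$ of $\mathcal G_\theta$, which proves strong connectivity. Since $j_{g'}\to i_{g'}$ is also an arc, $j_g$ and $j_{g'}$ have equal phase.

*Step 2: triangularization.* We find at most $2\nu-1$ nonsingular left multipliers which turn $M$ into a block triangular matrix $\widehat M$ with identity diagonal blocks, for some ordering of the channels. Each multiplier $Q$ acts only on a set $\mathcal C$ of channels and satisfies
$$
\operatorname{rank}(Q-I)\le2\nu^4\theta(\mathcal C). \tag{5.2}
$$

We proceed recursively, starting from the set of all channels at depth $a=0$. At a set $\mathcal C$ of depth $a$ and level $\theta$, the current principal submatrix $M'$ will be nonsingular, with $\operatorname{rank}(M'-M_{\mathcal C\mathcal C})\le a\nu^2\theta$. If $\mathcal C$ is a singleton, take $Q=M'^{-1}$.

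Otherwise split $\mathcal C$ into its strong components at threshold $\theta+1$. There are at least two, and each has level at least $\theta$. Deleting at most $\nu^2$ blocks of rank at most $\theta$ from $M_{\mathcal C\mathcal C}$ gives a matrix $M''$ which is block triangular with respect to these components. Thus
$$
\operatorname{rank}(M''-M')\le r:=(a+1)\nu^2\theta\le\nu^3\theta .
$$
Hence $M''$ has nullity at most $r$. So has each of its diagonal blocks, because nullity does not increase on passing to an invariant subspace or a quotient.

Make each diagonal block nonsingular by a change of rank at most $r$, and call the result $M'''$. Then $Q=M'''M'^{-1}$ satisfies (5.2), and the hypothesis of the recursion holds for each component. Zero blocks created earlier are preserved. The recursion tree has $\nu$ leaves and at most $2\nu-1$ nodes. At level zero $Q=I$, and we omit it.

*Step 3: realizing the multipliers.* We construct an admissible $D=P^{-1}$ by describing the recurrence $y(t)=DKy(t-1)$. Call the coordinates of $Ky(t-1)$ *outputs* and those of $y(t)$ *inputs*. Choosing $D$ means expressing the inputs of each block as an invertible linear combination of its outputs.

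Each one in $(\Gamma_0)_{ij}$ is a *wire*: a scalar assigned to its input in block $j$ appears one time step later as an output in block $i$. By linking unused wires, we can send a scalar signal along a walk, with delay equal to the length of the walk. Signals in the same block can be mixed by any nonsingular matrix without delay.

Let $x(t)$ be the part of $y(t)$ belonging to $K_0$. First send the outputs of each channel $g$ along its cycle from $i_g$ to $j_g$, which takes $k_g-1$ steps. From now on we maintain the following property:

> The signals of channel $g$ lie in block $j_g$ and equal $(\widetilde Mx(t-\tau_g))_g$, where $\widetilde M$ is the current matrix of Step 2 and $k_g$ divides $\tau_g$.

Initially $\widetilde M=M$ and $\tau_g=k_g$. Let the next multiplier $Q$ act on a set $\mathcal C$ of level $\theta$. By (5.2) and Lemma 4.1(c), the coordinate space of each $g\in\mathcal C$ splits as $U_g\oplus U_g'$ with $\dim U_g\le4\nu^4\theta$, so that $Q-I$ vanishes on $\bigoplus U_g'$ and has range in $\bigoplus U_g$.

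Let $p$ be the period of the component in (5.1). It divides $k_g$, and hence $\tau_g$, for every $g\in\mathcal C$. Choose one of the tails as a hub. Let $\tau$ be the least multiple of $p$ with $\tau\ge\max_{g\in\mathcal C}\tau_g+n^2$, and let $\tau_g'$ be the least multiple of $k_g$ with $\tau'_g\ge\tau+n^2$.

Send the $U_g$ parts to the hub by walks of length $\tau-\tau_g$. They now have equal delays, so we can apply the restriction of $Q$ to $\bigoplus U_g$ there. Return them by walks of length $\tau_g'-\tau$. All these walks exist within the component, by (5.1). Meanwhile, send the $U_g'$ parts around their own cycle $(\tau_g'-\tau_g)/k_g$ times. The property is restored, with $Q\widetilde M$ and $\tau_g'$ in place of $\widetilde M$ and $\tau_g$.

After the last multiplier, assign the signals of each channel to its inputs. Then
$$
x_g(t)=(\widehat Mx(t-\tau_g))_g . \tag{5.3}
$$

*Step 4: counting wires.* Each multiplier raises the largest delay by at most $4n^2$. So all delays are at most $n+8\nu n^2\le9n^5$.

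Every arc $e$ that we used lies on a cycle of some $\mathcal G_\theta$ with $\theta\ge1$. Let $\theta_e$ be the largest such $\theta$. There are at most $2\nu$ rounds, including the initial one. In each round at most $(4\nu^5+\nu)\theta_e$ signals use $e$, each at most $9n^5$ times. The total is at most $90n^{23}\theta_e$, so there are enough wires.

At every point of the construction, the assigned inputs and the current signals of a block form a basis of the span of the outputs used in that block. Thus $D$ is invertible on the used coordinates. Each block has equally many unused inputs and outputs, so the unused wires can be linked into cycles of length at most $n$. This completes an admissible $D$.

*Step 5: the degree.* The unused wires form a direct summand of $DK$ annihilated by $\prod_{k\le n}(z^k-1)$. On the other summand, consider any orbit $y(t)$, $t\in\mathbb Z$, and let $\sigma$ be the time shift. Since $\widehat M$ is block triangular with identity diagonal, (5.3) shows that $\prod_g(\sigma^{\tau_g}-1)$ annihilates $x$. Every other coordinate is a fixed linear combination of shifts of $x$, so it is annihilated too. Therefore
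$$
\mu(K)\le9n^5\nu+n(n+1)/2\le10n^8. \qquad ∎
$$

*Proof of Theorem 5.1.* The case $n=1$ is trivial, so let $n\ge2$. Put $\eta=1/(32n^5\kappa)$, with $\kappa$ as in Proposition 5.2.

*Step 1: the reserve.* For each arc $e$ on a cycle of $\mathcal G_1(A)$, let $\beta_e$ be the largest $\theta$ for which $e$ lies on a cycle of $\mathcal G_\theta(A)$. Let $\gamma_e$ be such a cycle, and put $w_e=\lfloor\beta_e/(2n^3)\rfloor$.

List $w_e$ copies of each arc of $\gamma_e$, and call these entries *family* $e$. Order the families by increasing $\beta_e$. Every entry of family $e$ has position at most $n^3w_e\le\beta_e/2$, so Lemma 4.1(b) applies. The families consist of whole cycles, so each block receives equally many vectors $u_t$ and $v_t$. Completing them to bases, we may assume that
$$
A=\begin{bmatrix}\Gamma&B\\C&F\end{bmatrix},
$$
where $\Gamma$ is a permutation matrix whose ones correspond to the entries of the list. Put $S=F-C\Gamma^{-1}B$.

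*Step 2: shrinking.* Apply Proposition 4.3 to $S$ with the following column tests for each block $j$:

- for each $i$, the part of $A_{ij}$ in the columns of $F$, which has rank at most $\operatorname{rank}A_{ij}$;
- for each $e$, the rows of $B$ belonging to family $e$, restricted to block column $j$, which have rank at most $nw_e$.

Add the corresponding row tests, obtained from $A^T$ in the same way. There are at most $4n^3$ tests. By (3.4), for any $\delta>0$ we obtain a regular $P$ for $A$ and a residual polynomial $q$ with
$$
\|\mathcal E(P,q)\|<\delta,\qquad\deg q\le d_0=O(n^{13}\log n).
$$
The remainder has the form
$$
K=\begin{bmatrix}\Gamma&B'\\C'&F'\end{bmatrix}.
$$
The rows of $B'$ belonging to family $e$ have rank at most $n^2\eta w_e$, and so have the corresponding columns of $C'$. Let $t_e$ be the sum of these two ranks. Then $t_e\le2n^2\eta w_e\le w_e/2$.

*Step 3: splitting off the wires.* Each arc of $\gamma_e$ carries an identity submatrix of $\Gamma$ of order $w_e$. Apply Lemma 4.1(c), with $t=t_e$, to the range of its rows in $B'$ and the kernel of its columns in $C'$. After the resulting change of basis, $w_e-t_e$ of its ones are the only nonzero entries in their rows and columns of $K$. Hence $K\sim K_0\oplus\Gamma_0$, where $K_0$ is nonsingular and $\Gamma_0$ contains $w_e-t_e$ copies of every $\gamma_e$.

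The part of $(K_0)_{ij}$ in the columns of $F'$ has rank at most $\eta\operatorname{rank}A_{ij}$, and so has the part in the rows of $F'$. The rest has rank $\sum t_e$, summed over the families whose cycle contains $j\to i$. Over the same families, $\sum w_e=\operatorname{rank}\Gamma_{ij}\le\operatorname{rank}A_{ij}$. Therefore
$$
\operatorname{rank}(K_0)_{ij}\le4n^2\eta\operatorname{rank}A_{ij}.
$$

Suppose that $e$ lies on a cycle of $\mathcal G_\theta(K_0)$ with $\theta\ge1$. The last inequality gives $\beta_e\ge\theta/(4n^2\eta)=8n^3\kappa\theta$. Hence $\Gamma_0$ has at least $w_e/2\ge\kappa\theta$ ones on $e$. Proposition 5.2 now yields $\mu(K)\le10n^8$.

*Step 4: conclusion.* Lemma 3.1(b) gives an admissible preconditioner and a residual polynomial with $\|\mathcal E\|<2\delta$ and degree at most
$$
d_0+10n^8(d_0+1)=O(n^{21}\log n).
$$
This bound does not depend on $A$ or $\delta$, which proves the theorem. ∎

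## 6. Concluding remarks

Nonsingularity alone guarantees block diagonal preconditioners for which the GMRES step count is bounded in terms of the number of blocks. Symmetry, vanishing diagonal blocks and invertible Schur complements make such preconditioners simpler, but are not needed for their existence. Under the invertibility hypothesis of [7], a correction of the nested Schur complements lets a positively stable block diagonal preconditioner attain the degree $n$ of the block triangular one.

For $n\ge3$ and arbitrary nonsingular $A$, we have proved convergence to any tolerance, but not exact termination. Whether $\mu(A)$ is bounded in terms of $n$ remains open. The exponent in Theorem 5.1 has not been optimized, and the worst case of $\bar\mu$ lies between $n$ and $O(n^{22})$. Finally, the constructions use exact inverses and widely separated scales, and we make no claim about their cost or their behavior in floating point arithmetic.
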